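\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\ba}{\bm{a}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bDel}{\bm{\Delta}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
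\newcommand{\R}{\mathbb{R}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\td}{\tilde{\delta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Convergence of (Stochastic) Gradient Descent for Kolmogorov--Arnold Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao and Tan showed that gradient descent (GD) and stochastic gradient descent (SGD) drive the training loss of a wide two-layer Kolmogorov--Arnold Network (KAN) to zero at a linear rate. We give one short proof for both algorithms. By Markov's inequality, the well-behaved parameter vectors have Gaussian measure at least one half. By isoperimetry, the initialization lies near one of them. A single global estimate on the Jacobian, centered at that point, then controls both the initialization and the trajectory. The argument needs no tail estimates for the loss or the Gram matrix, no control of individual neurons during training, and no second-order expansion. It gives smaller widths and also covers physics-informed KANs. One correction is needed. The original step sizes rest on an upper bound for the spectrum of the expected Gram matrix that can fail. We recover the printed conditions whenever the original spectral bounds hold, and show that the printed GD theorem for regression is false otherwise.
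\end{abstract}

\section{Introduction}
Kolmogorov's superposition theorem~\cite{kolmogorov} builds every continuous function on a cube from univariate functions and addition. Liu et al.~\cite{kan} turned this pattern into a trainable architecture, the Kolmogorov--Arnold Network (KAN), by expanding each univariate function in a fixed basis. Gao and Tan~\cite{gaotan} gave the first global convergence theorems for its training. Working with the neural tangent kernel~\cite{jacot,du}, they showed that GD converges linearly on wide two-layer KANs, and that SGD does so in expectation.

Their proof for regression takes eleven lemmas. It derives tail bounds for the initial loss and for each entry of the initial Gram matrix, and it differentiates the Gram matrix. It bounds a Taylor remainder and runs an induction on the loss, the two layers and every outer weight vector. For SGD it repeats these steps with a stopping time and controls the step that leaves the good region.

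Later work on KANs treats other settings: training of the first layer alone~\cite{eshtehardian}, or the logistic loss with a sublinear rate~\cite{wang}. The closest recent arguments concern ordinary two-layer networks. Lyu~\cite{lyu} treats GD with compactly supported initialization, using a matrix Chernoff bound, a tail bound for the residual, a tube around each neuron and a Taylor remainder. Gao~\cite{gaoadam} treats Adam with outer weights initialized at $\pm1$. That proof also bounds the movement of each neuron, and it uses an auxiliary network in the stochastic case.

There are also general theorems for nonlinear least squares~\cite{oymak,lzb,aiming}. They start from regularity in a ball around the initialization, which must then be established for the model at hand. For SGD, \cite{oymak} uses a potential that averages distances to many points, and \cite{aiming} uses the geometry of the solution set, which permits larger steps than those considered here.

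These proofs treat the randomness of the initialization and the drift during training as separate problems. We ask: \textit{can one estimate handle both?} It can, if we center the analysis at a well-behaved point near the initialization, which we call an \emph{anchor}. The paper contributes the following.

\medskip
\noindent (i) We prove the GD theorem from three lemmas: three expectation bounds, one Lipschitz-type bound, and one descent inequality. The only tool beyond elementary probability is the Gaussian isoperimetric inequality, used once to obtain logarithmic dependence on the failure probability.

\noindent (ii) We obtain the SGD theorem from the same proof, with no further lemma. For physics-informed KANs, only the estimates for a single neuron have to be redone.

\noindent (iii) We determine the admissible GD step size up to a factor of $8$. This identifies the problems on which the GD theorem of~\cite{gaotan} is true as printed, and our theorem implies it on all of them.

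\medskip
Several ingredients are borrowed. The averaged Jacobian, and the bound on path length by the decrease of the residual norm, appear for GD in Oymak and Soltanolkotabi~\cite{oymak}; the latter idea goes back to {\L}ojasiewicz and to Polyak~\cite{polyak}. Our bound on the gradient noise is the strong growth condition used in~\cite{vaswani}. Markov's inequality is applied to the length of an SGD path in~\cite{lzb,gaotan,kassing}. Enlarging a set of measure one half is the classical use of concentration of measure~\cite{ledoux}. What we have not seen before is the use of an anchor to merge the analysis of the initialization with that of the trajectory.

\section{Preliminaries}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $[n]$ for $\{1,\dots,n\}$. Constants hidden in $\lesssim$ and $\gtrsim$ depend only on the bounds in Assumptions~\ref{as_bounded} and~\ref{as_pde}, and in the corollaries also on $C_0$. In a hypothesis on the width the constant is sufficiently large, and in one on the step size it is sufficiently small. Throughout, $\delta\in(0,1/2]$ and $\td\in(0,1)$. We abbreviate $\cL(\bth(t))$ to $\cL(t)$, and likewise for other functions. Numbered references to~\cite{gaotan} are to the arXiv version of October 2024.

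We use the following consequence of Gaussian isoperimetry~\cite{borell,sudakov,ledoux}. If $\bth$ is a standard Gaussian vector of any dimension and $\cA$ is a closed set, then
\begin{equation}\label{eq_iso}
\Prob(\bth\in\cA)\ge\tfrac12
\quad\Longrightarrow\quad
\Prob\big(\dist(\bth,\cA)>r\big)\le e^{-r^2/2}\quad\text{for all } r>0.
\end{equation}

\subsection{Kolmogorov--Arnold Networks}
Fix basis functions $b_1,\dots,b_{n_d}$ and a transformation function $\phi$. For $\bx\in\R^n$ and $z\in\R$, put
\[
\bxi(\bx)=\big(b_k(x_p)\big)_{p\in[n],\,k\in[n_d]},\qquad
\bpsi(z)=\big(b_k(\phi(z))\big)_{k\in[n_d]}.
\]
In this notation, the two-layer KAN of~\cite{gaotan} is
\[
f(\bx;\bth)=\frac1{\sqrt m}\sum_{q=1}^m \bc_q^\top\bpsi\big(\ba_q^\top\bxi(\bx)\big).
\]
Neuron $q$ has parameters $\bw_q=(\ba_q,\bc_q)\in\R^{nn_d}\times\R^{n_d}$, and $\bth=(\bw_1,\dots,\bw_m)$. All parameters are trained, and $\bth(0)$ is a standard Gaussian vector.

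\subsection{Problem Formulation}
Given samples $(\bx_i,y_i)$, $i\in[N]$, let $\bxi_i=\bxi(\bx_i)$ and $h_i(\bw)=\bc^\top\bpsi(\ba^\top\bxi_i)$ for $\bw=(\ba,\bc)$. The normalized residuals and the loss are
\begin{equation}\label{eq_res}
s_i(\bth)=\frac1{\sqrt N}\Big(\frac1{\sqrt m}\sum_{q=1}^m h_i(\bw_q)-y_i\Big),
\qquad \cL=\|\bs\|^2.
\end{equation}
Let $\bD$ be the matrix with columns $\nabla s_i$, and let $\bG=\bD^\top\bD$ be the Gram matrix. The matrix $\bG^\infty=\E\,\bG(0)$ does not depend on $m$. Its extreme eigenvalues are $\smin$ and $\smax$.

Both algorithms have the form
\begin{equation}\label{eq_update}
\bth(t+1)=\bth(t)+\bDel(t),\qquad \bDel(t)=-2\eta\,\bD(t)\bW(t)\bs(t).
\end{equation}
For GD, $\bW(t)=\bI$. For SGD with batch size $b$, we draw an independent uniform $b$-subset of $[N]$ at each step. Then $\bW(t)$ is diagonal, with entry $N/b$ on that subset and $0$ elsewhere, so that
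\begin{equation}\label{eq_W}
\E\,\bW(t)=\bI,\qquad \E\,\bW(t)^2=\tfrac Nb\,\bI.
\end{equation}
The analysis distinguishes the algorithms only through the number $\rho\ge1$ in
\begin{equation}\label{eq_rho}
\lambda=\frac{\smin}2,\qquad \Lambda=2\smax,\qquad
\rho=\begin{cases}1&\text{for GD},\\ N\Lambda/(b\lambda)&\text{for SGD}.\end{cases}
\end{equation}

\section{Convergence Analysis for GD}\label{sec_gd}
The three lemmas of this section serve both algorithms. Proofs are in Appendix~\ref{app_gd}.

\begin{assumption}\label{as_positive}
$\smin>0$.
\end{assumption}

\begin{assumption}\label{as_bounded}
The function $\phi$ and its first two derivatives are bounded on $\R$. The functions $b_k$ and their first two derivatives are uniformly bounded on the range of $\phi$. The numbers $y_i$ and $b_k(x_{i,p})$ are uniformly bounded.
\end{assumption}

These are the assumptions of~\cite{gaotan}. The last sentence is the normalization of the data used there in the proofs of Lemmas 2 and 3. Put $M(\bth)=1+\max_q\|\bc_q\|^2$.

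\begin{lemma}\label{lem_mom}
Under Assumption~\ref{as_bounded}, for a standard Gaussian $\bth$,
\[
\E\,\cL\lesssim n_d,\qquad
\E\|\bG-\bG^\infty\|^2\lesssim\frac{n^2n_d^4}m,\qquad
\E\,M\lesssim n_d+\log m.
\]
Also, $\smax\lesssim n_d(1+\max_i\|\bxi_i\|^2)\lesssim nn_d^2$.
\end{lemma}

\begin{lemma}\label{lem_lip}
Under Assumption~\ref{as_bounded}, for all $\bth$ and $\bth^*$,
\[
\|\bD(\bth)-\bD(\bth^*)\|^2\lesssim\frac{n^2n_d^3\,M(\bth^*)}m\,\|\bth-\bth^*\|^2.
\]
\end{lemma}

The constant in Lemma~\ref{lem_lip} involves only one of the two points. This is why the outer weights never have to be tracked during training.

Given $S,r>0$, set
\begin{equation}\label{eq_R}
\varepsilon=\frac18\sqrt{\frac\lambda\rho},\qquad
R=\frac2{\td}\sqrt{\frac\rho\lambda}\,\big(S+\sqrt\Lambda\,r\big)\ \ge\ r.
\end{equation}
We call $\bth^*$ an \emph{anchor} if
\begin{itemize}
\item[(A1)] $\|\bs(\bth^*)\|\le S$;
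\item[(A2)] $\|\bG(\bth^*)-\bG^\infty\|\le\smin/4$;
\item[(A3)] $\|\bD(\bth)-\bD(\bth^*)\|\le\varepsilon$ on the ball $\cB=\{\bth:\|\bth-\bth^*\|\le2R\}$.
\end{itemize}
The next lemma holds for any continuously differentiable residual map $\bs$. Its only randomness is that of the mini-batches.

\begin{lemma}\label{lem_descent}
Let Assumption~\ref{as_positive} hold, let $\bth(0)$ be within distance $r$ of an anchor, and let $0<\eta\le1/(4\rho\Lambda)$. Then the event $\cE$ that all iterates of~\eqref{eq_update} lie in $\cB$ satisfies
\begin{equation}\label{eq_concl}
\Prob(\cE)\ge1-\td,\qquad
\E\big[\cL(t)\bm1_{\cE}\big]\le(1-\eta\smin)^t\cL(0)\quad\text{for all }t\ge0.
\end{equation}
\end{lemma}

\begin{theorem}\label{thm_gd}
Under Assumptions~\ref{as_positive} and~\ref{as_bounded}, suppose that $0<\eta\le1/(8\smax)$ and
\begin{equation}\label{eq_m0}
m\gtrsim m_0:=\frac{n^2n_d^3}{\smin^2}\,(n_d+\log m)\Big(n_d+\smax\log\frac1\delta\Big).
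\end{equation}
With probability at least $1-\delta$ over the initialization, GD satisfies
\[
\cL(t)\le(1-\eta\smin)^t\cL(0)\quad\text{for all }t\ge0.
\]
\end{theorem}

\noindent\textbf{Proof Sketch}. On a set of measure at least $1/2$, the three quantities in Lemma~\ref{lem_mom} are at most six times their means. By Lemma~\ref{lem_lip}, every point of this set is an anchor. By~\eqref{eq_iso}, the initialization is within $\sqrt{2\log(1/\delta)}$ of the set with probability at least $1-\delta$, and Lemma~\ref{lem_descent} applies. Appendix~\ref{app_thm_gd} supplies the arithmetic.

\medskip
The proof in~\cite[Appendix A.7]{gaotan} also requires $\eta\lesssim1/\smax$. The condition is printed as $\eta\lesssim1/n_d$ because of the estimate $\smax\lesssim n_d$ in \cite[Appendix A.5]{gaotan}. Given that estimate, we recover \cite[Theorem 1]{gaotan}, with $1-\eta\smin$ in place of $1-\eta\smin/2$.

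\begin{corollary}\label{cor_gd}
Under Assumptions~\ref{as_positive} and~\ref{as_bounded}, if $\smax\le C_0n_d$, the conclusion of Theorem~\ref{thm_gd} holds for
\[
0<\eta\lesssim\frac1{n_d},\qquad
m\gtrsim\frac{n_d^7n^3}{\smin^4}\Big(n_d^2+\log^2\frac m\delta\Big)\log\frac N\delta.
\]
\end{corollary}

By Lemma~\ref{lem_mom}, the hypothesis $\smax\le C_0n_d$ is automatic if constants may depend on $\max_i\|\bxi_i\|$, a factor omitted from the gradient bound in~\cite[Appendix A.5]{gaotan}. If they may not, the hypothesis is still no loss of generality, because the printed theorem implies it.

\begin{proposition}\label{prop_sharp}
Under Assumptions~\ref{as_positive} and~\ref{as_bounded}, fix the data and a step size $\eta>1/\smax$. Then the probability that GD satisfies $\cL(t)\le\cL(0)$ for all $t$ tends to $0$ as $m\to\infty$.
\end{proposition}

Thus the printed GD theorem holds with uniform constants on a family of problems if and only if $\smax/n_d$ is bounded on that family, and Corollary~\ref{cor_gd} covers every such family.

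The ratio can be unbounded. Take $N=1$, $\bx_1=\bm0$, $n_d=2$, $b_1=1$, $b_2(z)=z$ and $\phi=\tanh$. Then $\|\bxi_1\|^2=n$, and for a standard normal $Z$,
\begin{equation}\label{eq_example}
\smin=\smax\ge n\,\E\big[\tanh'(\sqrt nZ)^2\big]\gtrsim n\,\Prob\big(|Z|\le n^{-1/2}\big)\gtrsim\sqrt n.
\end{equation}
For fixed $\eta$ and large $n$, the printed bound $(1-\eta\smin/2)\cL(0)$ on $\cL(1)$ is negative.

\section{Convergence Analysis for SGD}\label{sec_sgd}
For SGD we use the second value of $\rho$ in~\eqref{eq_rho} and change nothing else. Proofs are in Appendix~\ref{app_sgd}.

\begin{theorem}\label{thm_sgd}
Under Assumptions~\ref{as_positive} and~\ref{as_bounded}, suppose that
\[
0<\eta\le\frac bN\cdot\frac{\smin}{32\smax^2},\qquad
m\gtrsim\Big(\frac{N\smax}{b\,\smin\td}\Big)^2m_0.
\]
With probability at least $1-\delta$ over the initialization, there is an event $\cE$, determined by the mini-batches, for which SGD satisfies~\eqref{eq_concl}.
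\end{theorem}

The same spectral estimate as before turns this into \cite[Theorem 2]{gaotan}.

\begin{corollary}\label{cor_sgd}
Under Assumptions~\ref{as_positive} and~\ref{as_bounded}, if $\smax\le C_0n_d$, the conclusion of Theorem~\ref{thm_sgd} holds for $0<\eta\lesssim b\smin/(Nn_d^2)$ and
\begin{equation}\label{eq_printed_sgd}
m\gtrsim\frac{N^3n_d^{11}n^3}{b^3\smin^8\td^6}\log^3\frac N\delta
+\frac{Nn_d^7n^3}{b\,\smin^4\td^6}\log^2\frac m\delta\,\log\frac N\delta.
\end{equation}
\end{corollary}

The hypothesis on $\smax$ cannot simply be dropped here either. In example~\eqref{eq_example}, a step size proportional to $\smin/n_d^2$ makes $1-\eta\smin$ negative for large $n$.

\section{Physics-Informed KANs}\label{sec_pde}
As in~\cite{gaotan}, consider the linear operator
\[
\mathcal D u=\partial_1u-\sum_{p,p'=2}^n\alpha_{pp'}\,\partial_p\partial_{p'}u-\sum_{p=2}^n g_p\,\partial_pu-l\,u.
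\]
There are $N_1$ interior residuals $N_1^{-1/2}(\mathcal Df(\bx_i;\bth)-v_i)$ and $N_2$ boundary residuals $N_2^{-1/2}(f(\bar\bx_i;\bth)-u_i)$. In this section $\bs$ lists all of them, and $\cL$, $\bD$, $\bG$, $\smin$ and $\smax$ are defined from this $\bs$. SGD draws batches of sizes $b_1,b_2$ with $N_1/b_1=N_2/b_2=:\nu$. Hence \eqref{eq_update}--\eqref{eq_rho} apply with $\nu$ in place of $N/b$. Proofs are in Appendix~\ref{app_pde}.

\begin{assumption}\label{as_pde}
The bounds on $\phi$ and $b_k$ in Assumption~\ref{as_bounded} hold for derivatives up to order four. At the sample points, the coefficients of $\mathcal D$, the targets, and the values of $b_k,b_k',b_k''$ at each coordinate are uniformly bounded.
\end{assumption}

Assumption~\ref{as_pde} is not stated in~\cite{gaotan}, but Appendix C there relies on it. The residuals already contain $\bpsi''$, and that proof differentiates them twice in the parameters. Put $d=nn_d$ and $\widetilde M(\bth)=1+\max_q\|\bw_q\|^2$.

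\begin{lemma}\label{lem_pde}
Under Assumption~\ref{as_pde}, for a standard Gaussian $\bth$,
\[
\E\,\cL\lesssim n_dd^2,\qquad
\E\|\bG-\bG^\infty\|^2\lesssim\frac{n_d^2d^6}m,\qquad
\E\,\widetilde M\lesssim d+\log m.
\]
Moreover, for all $\bth$ and $\bth^*$,
\[
\|\bD(\bth)-\bD(\bth^*)\|^2\lesssim\frac{n_d}m\Big(d^4\widetilde M(\bth^*)^3\|\bth-\bth^*\|^2+d^3\|\bth-\bth^*\|^6\Big).
\]
\end{lemma}

\begin{theorem}\label{thm_pde}
Let Assumptions~\ref{as_positive} and~\ref{as_pde} hold, and put
\[
K=n_dd^2+\smax\log\frac1\delta,\qquad
m_1=\frac{n_dd^4(d+\log m)^3K}{\smin^2},\qquad
m_2=\frac{n_dd^3K^3}{\smin^4}.
\]
Let $0<\eta\le1/(4\rho\Lambda)$. For the physics-informed loss, GD satisfies the conclusion of Theorem~\ref{thm_gd} if $m\gtrsim m_1+m_2$. SGD satisfies the conclusion of Theorem~\ref{thm_sgd} if $m\gtrsim\rho^2\td^{-2}m_1+\rho^4\td^{-6}m_2$.
\end{theorem}

For this loss, \cite{gaotan} works with the estimate $\smax\lesssim n_d^3n^4$. The regression estimate there, applied to the boundary block of $\bG^\infty$, gives $\smin\lesssim n_d$. With these two estimates we recover the conditions of \cite[Theorems 3 and 4]{gaotan}.

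\begin{corollary}\label{cor_pde}
Under Assumptions~\ref{as_positive} and~\ref{as_pde}, suppose that $\smax\le C_0n_d^3n^4$ and $\smin\le C_0n_d$. Put
\[
B=\frac{n_d^{10}n^{15}}{\smin^4}\Big(n_d^6n^4+\log^6\frac m\delta\Big)\log\frac{N_1+N_2}\delta,
\qquad
B'=\frac{n_d^{40}n^{63}}{\smin^{16}}\log^7\frac{N_1+N_2}\delta.
\]
The conclusion for GD holds if $0<\eta\lesssim1/(n_d^3n^4)$ and $m\gtrsim B$. The conclusion for SGD holds if $0<\eta\lesssim\smin/(\nu n_d^6n^8)$ and $m\gtrsim(\nu^7B'+\nu B)/\td^{14}$.
\end{corollary}

\section{Conclusion and Future Works}
An unlucky initialization and the drift caused by training are both displacements from a typical point, and one estimate on the Jacobian handles both. This gives a common proof for GD and SGD, for regression and for physics-informed losses. For GD in regression, the width scales as $\smin^{-2}$ in place of $\smin^{-4}$, the same order as in~\cite{gaoadam} for ordinary networks. It depends on $N$ only through the spectrum of $\bG^\infty$.

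The SGD step size still carries the condition number $\smax/\smin$, as it does in~\cite{gaotan}. It would be useful to have an equally short proof for the larger steps of~\cite{aiming}, and a version of Lemma~\ref{lem_lip} for deep KANs.

\appendix

\section{Proofs for Section~\ref{sec_gd}}\label{app_gd}
Assumption~\ref{as_bounded} and the chain rule give $\|\bxi_i\|\lesssim\sqrt{nn_d}$ and $\|\bpsi^{(j)}\|\lesssim\sqrt{n_d}$ on $\R$ for $j\le2$. With $z=\ba^\top\bxi_i$,
\[
\nabla h_i(\bw)=\big((\bc^\top\bpsi'(z))\,\bxi_i,\ \bpsi(z)\big).
\]

\subsection{Proof for Lemma~\ref{lem_mom}}\label{app_mom}
Given $\ba$, both $\bc^\top\bpsi(z)$ and $\bc^\top\bpsi'(z)$ are centered Gaussians of variance $\lesssim n_d$. Hence
\[
\E h_i=0,\qquad \E h_i^2\lesssim n_d,\qquad
\E\|\nabla h_i\|^4\lesssim n_d^2(1+\|\bxi_i\|^2)^2\lesssim n^2n_d^4.
\]
The neurons are independent, so $\E\cL=\frac1N\sum_i(\E h_i^2+y_i^2)\lesssim n_d$. The matrix $\bG$ is the average of $m$ independent copies of the positive semidefinite matrix $\bH=\frac1N(\langle\nabla h_i,\nabla h_j\rangle)_{i,j}$. Since $\|\bH\|_F\le\tr\bH=\frac1N\sum_i\|\nabla h_i\|^2$, the claims on $\bG$ and $\smax$ follow from
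\[
\E\|\bG-\bG^\infty\|_F^2\le\frac{\E\|\bH\|_F^2}m\le\frac{\max_i\E\|\nabla h_i\|^4}m,
\qquad \smax\le\E\tr\bH.
\]
Finally, Jensen's inequality gives $\exp(\frac14\E\max_q\|\bc_q\|^2)\le m\,\E e^{\|\bc_1\|^2/4}=m\,2^{n_d/2}$. \qed

\subsection{Proof for Lemma~\ref{lem_lip}}
Let $\bw^*=(\ba^*,\bc^*)$ and $z^*=\ba^{*\top}\bxi_i$. Then $|z-z^*|\le\|\bxi_i\|\,\|\bw-\bw^*\|$ and
\[
\bc^\top\bpsi'(z)-\bc^{*\top}\bpsi'(z^*)=(\bc-\bc^*)^\top\bpsi'(z)+\bc^{*\top}\big(\bpsi'(z)-\bpsi'(z^*)\big).
\]
Therefore
\[
\|\nabla h_i(\bw)-\nabla h_i(\bw^*)\|\lesssim\sqrt{n_d}\,\big(\|\bxi_i\|+\|\bc^*\|\,\|\bxi_i\|^2\big)\|\bw-\bw^*\|.
\]
The lemma follows on inserting this in
\begin{equation}\label{eq_frob}
\|\bD(\bth)-\bD(\bth^*)\|_F^2=\frac1{mN}\sum_{i,q}\|\nabla h_i(\bw_q)-\nabla h_i(\bw_q^*)\|^2.
\end{equation}
\qed

\subsection{Proof for Lemma~\ref{lem_descent}}
By (A2), the eigenvalues of $\bG(\bth^*)$ lie in $[3\lambda/2,\,5\Lambda/8]$. Since $\varepsilon\le\sqrt\lambda/8$, (A3) gives
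\[
\sqrt\lambda\,\|\bv\|\le\|\bD(\bth)\bv\|\le\sqrt\Lambda\,\|\bv\|\qquad\text{for all $\bth\in\cB$ and all $\bv$}.
\]
In particular $\bs$ is $\sqrt\Lambda$-Lipschitz on $\cB$, so $\|\bs(0)\|\le S+\sqrt\Lambda\,r$. Let $T$ be the first time at which $\bth(t)\notin\cB$, so that $\cE=\{T=\infty\}$. Put $X_t=\|\bs(t)\|\bm1_{T>t}$, and let $\E_t$ denote expectation given the batches before step $t$.

\medskip
\noindent\emph{One step.} Suppose that $T>t$. Write $\bs,\bD,\bW,\bDel$ for the values at time $t$, and let $u=\|\bD\bs\|\ge\sqrt\lambda\,X_t$. Then
\begin{equation}\label{eq_noise}
\E_t\bDel=-2\eta\bD\bs,\qquad
(\E_t\|\bDel\|)^2\le\E_t\|\bDel\|^2\le4\eta^2\rho u^2.
\end{equation}
For GD this is immediate. For SGD, \eqref{eq_W} gives $\E_t\|\bD\bW\bs\|^2\le\Lambda\frac Nb\|\bs\|^2\le\rho u^2$.

We have $\bs(t+1)=\bs+\bar\bD^\top\bDel$, where $\bar\bD=\int_0^1\bD(\bth(t)+\tau\bDel)\,\mathrm d\tau$. If $T>t+1$, the whole segment lies in $\cB$, so $\|\bar\bD-\bD\|\le2\varepsilon$ and $\|\bar\bD\|^2\le\Lambda$. Expanding the square gives
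\[
X_{t+1}^2\le\|\bs\|^2+2\langle\bD\bs,\bDel\rangle+4\varepsilon\|\bs\|\,\|\bDel\|+\Lambda\|\bDel\|^2.
\]
This also holds if $T=t+1$: the left side is then zero, and the right side is at least $\|\bs+\bD^\top\bDel\|^2$. Take expectations, using \eqref{eq_noise} and $\|\bs\|\le u/\sqrt\lambda$:
\begin{equation}\label{eq_key}
\E_tX_{t+1}^2\le X_t^2-\eta u^2\Big(4-8\varepsilon\sqrt{\rho/\lambda}-4\eta\rho\Lambda\Big)\le X_t^2-2\eta u^2.
\end{equation}

\noindent\emph{The rate.} By~\eqref{eq_key}, $\E_tX_{t+1}^2\le(1-2\eta\lambda)X_t^2$, and this is trivially true when $T\le t$. Hence $\E[\cL(t)\bm1_\cE]\le\E X_t^2\le(1-\eta\smin)^t\cL(0)$.

\medskip
\noindent\emph{The probability.} If $X_t>0$, then Jensen's inequality, \eqref{eq_key} and~\eqref{eq_noise} give
\[
X_t-\E_tX_{t+1}\ \ge\ X_t-\sqrt{X_t^2-2\eta u^2}\ \ge\ \frac{\eta u^2}{X_t}\ \ge\ \eta\sqrt\lambda\,u\ \ge\ \frac12\sqrt{\frac\lambda\rho}\;\E_t\big[\|\bDel\|\bm1_{T>t}\big].
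\]
If $X_t=0$, both ends of this chain vanish. Taking expectations and summing over $t$ yields
\[
\E\sum_{t<T}\|\bDel(t)\|\le2\sqrt{\rho/\lambda}\,\|\bs(0)\|\le\td R.
\]
If $T<\infty$, the sum is at least $\|\bth(T)-\bth(0)\|>2R-r\ge R$. Markov's inequality gives $\Prob(T<\infty)\le\td$. \qed

\subsection{Proof for Theorem~\ref{thm_gd}}\label{app_thm_gd}
We treat both algorithms, under the conditions
\begin{equation}\label{eq_master}
0<\eta\le\frac1{4\rho\Lambda},\qquad m\gtrsim\frac{\rho^2}{\td^2}\,m_0.
\end{equation}
Let $\cA$ be the closed set on which each of $\cL$, $\|\bG-\bG^\infty\|^2$ and $M$ is at most six times its Gaussian mean. By Markov's inequality, $\cA$ has measure at least $1/2$. Take $S^2=6\,\E\cL$ and $r=\sqrt{2\log(1/\delta)}$.

Every $\bth^*\in\cA$ satisfies (A1). By Lemmas~\ref{lem_mom} and~\ref{lem_lip}, it satisfies (A2) and (A3) provided that
\[
m\gtrsim\frac{n^2n_d^4}{\smin^2}\qquad\text{and}\qquad
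m\gtrsim n^2n_d^3(n_d+\log m)\frac{R^2}{\varepsilon^2}.
\]
Both follow from~\eqref{eq_master}, since \eqref{eq_R} gives $R^2/\varepsilon^2\lesssim\rho^2(n_d+\smax\log\frac1\delta)/(\td\smin)^2$. So $\cA$ consists of anchors. By~\eqref{eq_iso}, $\bth(0)$ is within distance $r$ of one of them with probability at least $1-\delta$, and then Lemma~\ref{lem_descent} gives~\eqref{eq_concl}.

For GD take $\rho=1$ and $\td=1/2$. Given $\bth(0)$ the trajectory is deterministic, so $\Prob(\cE)\ge1/2$ means that $\cE$ holds. \qed

\medskip
This completes the convergence proof for both algorithms in regression. The rest of Appendices~\ref{app_gd} and~\ref{app_sgd} specializes it and relates it to the printed statements.

\subsection{Proof for Corollary~\ref{cor_gd}}
Use $\smin\le\smax\lesssim n_d$. The step size is admissible, and
\begin{equation}\label{eq_compare}
m_0\le\frac{\smax^2}{\smin^2}\,m_0\lesssim\frac{n^2n_d^6}{\smin^4}(n_d+\log m)\log\frac1\delta.
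\end{equation}
Up to a constant, the last expression is at most the stated width. \qed

\subsection{Proof for Proposition~\ref{prop_sharp}}
Let $m\to\infty$. By the central limit theorem, $\bs(0)$ converges in law to a Gaussian vector $\bm g$. Apply Lemma~\ref{lem_mom}, and Lemma~\ref{lem_lip} with $\bth^*=\bth(0)$. They show that $\bD(\bth)^\top\bD(\bth')\to\bG^\infty$ in probability, uniformly over $\bth,\bth'$ in any ball of fixed radius around $\bth(0)$.

For GD, $\bs(t+1)=(\bI-2\eta\bar\bD^\top\bD(t))\bs(t)$. By induction on $t$, the distance $\|\bth(t)-\bth(0)\|$ is therefore bounded in probability, and $\bs(t)-(\bI-2\eta\bG^\infty)^t\bs(0)\to\bm0$ in probability. If $\bv$ is a unit eigenvector for $\smax$, the portmanteau theorem gives, for each fixed $t$,
\[
\limsup_{m\to\infty}\Prob\big(\cL(t)\le\cL(0)\big)\le\Prob\big(|1-2\eta\smax|^t\,|\bv^\top\bm g|\le\|\bm g\|\big).
\]
The variance of $\bv^\top\bm g$ is $\frac1N\E(\sum_iv_ih_i)^2$. If it were zero, the continuous function $\sum_iv_ih_i$ would vanish identically. So would its gradient, forcing $\smax=\bv^\top\bG^\infty\bv=0$. Hence $\bv^\top\bm g\ne0$ almost surely. Since $|1-2\eta\smax|>1$, the right side tends to $0$ as $t\to\infty$. \qed

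\section{Proofs for Section~\ref{sec_sgd}}\label{app_sgd}
\subsection{Proof for Theorem~\ref{thm_sgd}}
With $\rho=4N\smax/(b\smin)$, the hypotheses are~\eqref{eq_master}, so Appendix~\ref{app_thm_gd} proves the theorem. \qed

\subsection{Proof for Corollary~\ref{cor_sgd}}
The step size is admissible. By~\eqref{eq_compare}, it suffices to have
\[
m\gtrsim\frac{N^2n^2n_d^6}{b^2\smin^4\td^2}\,(n_d+\log m)\log\frac1\delta.
\]
Let $B_1,B_2$ be the two terms of~\eqref{eq_printed_sgd}. Since $\smin\lesssim n_d$, the summand with $n_d$ is $\lesssim B_1$, and the summand with $\log m$ is at most a constant times
\[
\frac{N^2n^3n_d^9}{b^2\smin^6\td^6}\log\frac m\delta\,\log^2\frac N\delta=\sqrt{B_1B_2}\le B_1+B_2.
\]
\qed

\section{Proofs for Section~\ref{sec_pde}}\label{app_pde}
\subsection{Proof for Lemma~\ref{lem_pde}}
Since $\mathcal D$ is linear, each residual has the form~\eqref{eq_res}, with $N_1$ or $N_2$ in place of $N$ and a new neuron function $h$. Fix a sample point, write $\bxi$ for its feature vector, and let $z=\ba^\top\bxi$. By the chain rule,
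\[
h(\bw)=\sum_{j=0}^2P_j(\ba)\,\bc^\top\bpsi^{(j)}(z).
\]
At a boundary point, $P_0=1$ and $P_1=P_2=0$. At an interior point,
\[
P_0=-l,\qquad P_1=\ba^\top(\mathcal D+l)\bxi,\qquad
P_2=-\sum_{p,p'=2}^n\alpha_{pp'}(\ba^\top\partial_p\bxi)(\ba^\top\partial_{p'}\bxi).
\]
Each entry of $\bxi(\bx)$ depends on one coordinate of $\bx$. So $P_j$ is a form of degree $j$ in $d$ variables with bounded coefficients. Setting $P_{-1}=P_3=0$, we have
\[
\nabla h(\bw)=\sum_{j=0}^3\bA_j(\bw)\bpsi^{(j)}(z),\qquad
\bA_j(\bw)=\begin{bmatrix}(\nabla P_j+P_{j-1}\bxi)\,\bc^\top\\ P_j\,\bI\end{bmatrix}.
\]
Here $\|\bxi\|\lesssim\sqrt d$, and $\|\bpsi^{(j)}\|\lesssim\sqrt{n_d}$ for $j\le4$.

\medskip
\noindent\emph{Moments.} In the expansion of $\E P_j^4$, a term vanishes unless every variable in it is repeated. This leaves $O(d^{2j})$ bounded terms, so $\E P_j^4\lesssim d^4$. The same count gives $\E(\partial_kP_j)^4\lesssim d^2$ for each $k$, and hence $\E\|\nabla P_j\|^4\lesssim d^4$. Conditioning on $\ba$, we obtain
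\[
\E h=0,\qquad \E h^2\lesssim n_dd^2,\qquad \E\|\nabla h\|^4\lesssim n_d^2d^6.
\]
The three expectation bounds now follow as in Appendix~\ref{app_mom}. The weights $1/N_1$ and $1/N_2$ of all residuals sum to $2$, which affects only the constants.

\medskip
\noindent\emph{The Jacobian.} Bounded coefficients give $|P_j|\lesssim d(1+\|\ba\|)^2$, $\|\nabla P_j\|\lesssim d(1+\|\ba\|)$ and $\|\nabla^2P_j\|\lesssim d$. Thus $\|\bA_j(\bw)\|\lesssim d^{3/2}(1+\|\bw\|)^3$, and the derivative of $\bA_j$ in a unit direction has norm $\lesssim d^{3/2}(1+\|\bw\|)^2$. Write $\nabla h(\bw)-\nabla h(\bw^*)$ as
\[
\sum_j\big(\bA_j(\bw)-\bA_j(\bw^*)\big)\bpsi^{(j)}(z)+\sum_j\bA_j(\bw^*)\big(\bpsi^{(j)}(z)-\bpsi^{(j)}(z^*)\big).
\]
Its norm is at most a constant times
\[
\sqrt{n_d}\,\Big(d^2(1+\|\bw^*\|)^3\|\bw-\bw^*\|+d^{3/2}\|\bw-\bw^*\|^3\Big).
\]
Square and sum as in~\eqref{eq_frob}, using $\sum_q\|\bw_q-\bw_q^*\|^6\le\|\bth-\bth^*\|^6$. \qed

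\subsection{Proof for Theorem~\ref{thm_pde}}
Define $\cA$, $S$ and $r$ as in Appendix~\ref{app_thm_gd}, with $\widetilde M$ in place of $M$. Then $R^2\lesssim\rho K/(\smin\td^2)$. By Lemma~\ref{lem_pde}, every point of $\cA$ is an anchor provided that
\[
m\gtrsim\frac{n_d^2d^6}{\smin^2}\qquad\text{and}\qquad
m\gtrsim\frac{\rho\,n_d}{\smin}\Big(d^4(d+\log m)^3R^2+d^3R^6\Big).
\]
Both follow from $m\gtrsim\rho^2\td^{-2}m_1+\rho^4\td^{-6}m_2$. Now apply~\eqref{eq_iso} and Lemma~\ref{lem_descent}. For GD, take $\rho=1$ and $\td=1/2$ as before. \qed

\subsection{Proof for Corollary~\ref{cor_pde}}
The step sizes are admissible because $\smax\lesssim n_d^3n^4$. Put $\ell=\log(1/\delta)$, so that $K\lesssim n_d^3n^4\ell$ and
\[
m_1\lesssim\frac{n_d^8n^8(d^3+\log^3m)\,\ell}{\smin^2},\qquad
m_2\lesssim\frac{n_d^{13}n^{15}\ell^3}{\smin^4}.
\]
Then $m_1\lesssim B$ because $\smin\lesssim n_d$, and $m_2\lesssim B$ because $n_d^3\ell^3\le n_d^6+\ell^6$. This settles GD.

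For SGD, $\rho\lesssim\nu n_d^3n^4/\smin$, so
\[
\rho^2m_1+\rho^4m_2\lesssim\nu^4\left(\frac{n_d^{17}n^{19}\ell}{\smin^4}+\frac{n_d^{25}n^{31}\ell^3}{\smin^8}+\frac{n_d^{14}n^{16}\ell\log^3m}{\smin^4}\right).
\]
Since $\smin\lesssim n_d$, the first two fractions are $\lesssim B'$. The third is $\lesssim\sqrt{BB'}$, because $\sqrt{BB'}\ge n_d^{25}n^{39}\ell^4\log^3m/\smin^{10}$. Finally, $\nu^4\sqrt{BB'}\le\nu^7B'+\nu B$. \qed

\end{document}
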